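\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=24mm]{geometry}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\Z}{\mathbb Z}
\newcommand{\R}{\mathbb R}
\newcommand{\F}{\mathcal F}
\newcommand{\eps}{\epsilon}
\newcommand{\pot}{\epsilon_{\mathrm{pot}}}
\newcommand{\xu}{x_{\mathrm u}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\TV}{\operatorname{TV}}

\title{Exact Threshold Saturation at Finite Coupling Width\\in Multidimensional Spatially Coupled Codes over the BEC}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
Threshold saturation theorems let the coupling width grow as the channel approaches the potential threshold. We prove that this limit is unnecessary on the binary erasure channel (BEC) in dimension two or more. Fix the degrees of a regular LDPC code ($d_c>d_v\geq3$) or a MacKay--Neal (MN) code ($\ell>r\geq2$, $g\geq2$), and fix any coupling width above a constant depending only on those degrees. When two perpendicular slabs are shortened, density evolution decodes every torus at all erasure probabilities up to and including the potential threshold. Thus MN codes achieve capacity, in the bit-erasure sense, with both the degrees and the width fixed. The proof uses a small-divisor estimate to construct a continuous stationary front of irrational slope, and slides this front in from a corner. The second slab cannot be omitted in general. For regular codes at fixed widths, and for all but finitely many values of a weight that favors zero offsets, one slab or a bounded region leaves a positive gap, and closing the gap on a torus of side $L$ takes at least order $L$ shortened positions. We do not decide whether uniform coupling is among these finitely many exceptions, and we do not evaluate the sufficient width.
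\end{abstract}

\section{Introduction}
Spatial coupling raises the belief-propagation threshold of an LDPC ensemble on the BEC to the potential threshold of its uncoupled recursion~\cite{KRU2011,Maxwell2014,Vector2012}. For MacKay--Neal (MN) codes this gives capacity at bounded degrees~\cite{MN2011,MN2013,MN2014,Kasai}. All these theorems fix a channel strictly below the threshold and then choose the coupling width. At a fixed width, computations for one-dimensional chains show small oscillations of the fixed-point curve, known as wiggles, and a corresponding loss in threshold~\cite{KRU2011,Hassani2012}. The decoding front has preferred locations on the lattice of positions, and close to the threshold it is trapped in one of them. This effect is called pinning.

Kasai~\cite{Kasai} recently proved that a bounded shortened region starts decoding in every dimension. His proof treats flat fronts in all directions, and it takes the width large enough to hide the lattice from all of them at once. At a fixed width, however, different directions meet the lattice differently. We ask whether some direction escapes pinning altogether, and whether a code can exploit it.

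The answer to both questions is yes. Once the width exceeds a constant, a front with normal $(1,\sqrt2-1)$ is not pinned at all. Such a front enters an ordinary terminated square through a corner, so the code needs no tilted boundary. The gap to the potential threshold is then exactly zero.

\subsection{Main results}
Positions form the torus $(\Z/L\Z)^d$. Choose integer widths $w_1=w$ and $1\leq w_2,\ldots,w_d\leq w$, a weight $\beta\in[0,1]$, and $L>2w$. The offset from a variable to an adjacent check has the law
\begin{equation}\label{eq:offsets}
 P(\mathbf k)=\prod_{j=1}^dP_{w_j,\beta}(k_j),\qquad
 P_{n,\beta}(k)=\frac{1+\beta\mathbf1_{\{k=0\}}}{2n+1+\beta}\quad(|k|\leq n).
\end{equation}
Equal widths and $\beta=0$ give the uniform hypercube coupling of~\cite{Kasai}. The weight $\beta$ is included for the sake of Theorem~\ref{thm:pin}. For $d\geq2$ define the union of two slabs
\begin{equation}\label{eq:cross}
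 S_\times=\{\mathbf i:0\leq i_1<2w\ \text{ or }\ 0\leq i_2<2w\}.
\end{equation}
It contains a fraction at most $4w/L$ of the positions. For $d=2$, shortening it leaves a terminated square. We say that density evolution \emph{decodes} if its message erasure probabilities tend to zero at every position. The posterior erasure probabilities then tend to zero too.

\begin{theorem}[Exact saturation of regular LDPC codes]\label{thm:regular}
Fix $d_c>d_v\geq3$, and let $\pot$ be the potential threshold~\eqref{eq:pot}. There is a finite $w_0$, depending only on the degrees, such that the following holds for every $d\geq2$ and every offset law~\eqref{eq:offsets} with $w\geq w_0$, when $S_\times$ is shortened.
\begin{enumerate}
\item[(a)] If $\eps\leq\pot$, density evolution on the BEC$(\eps)$ decodes for every $L>2w$.
\item[(b)] If $\eps>\pot$, it fails to decode for all large $L$.
\end{enumerate}
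\end{theorem}

\begin{theorem}[Capacity of MN codes at fixed width]\label{thm:mn}
Fix integers $\ell>r\geq2$ and $g\geq2$. There is a finite $w_0$, depending only on the degrees, such that for every $d\geq2$ and every offset law~\eqref{eq:offsets} with $w\geq w_0$, MN density evolution with $S_\times$ shortened decodes for all $\eps\leq1-r/\ell$ and all $L>2w$. For uniform hypercube coupling with any one such width, there is a sequence of codes, indexed by $L$, with transmitted rate $r/\ell+O(1/L)$ and with average transmitted-bit erasure probability at most $1/L$ under sum-product decoding at every $\eps\leq1-r/\ell$.
\end{theorem}

Both theorems allow $w_2=1$. Thus nearest-neighbor coupling between parallel chains is enough to remove the gap. The next theorem shows that the shape of the shortened set matters.

\begin{theorem}[Failure of one slab and of bounded regions]\label{thm:pin}
Fix $d\geq1$, regular degrees $d_c>d_v\geq3$, and the widths. For all but finitely many $\beta\in[0,1]$, there are $\eps_1<\pot$ and an integer $N_1$, independent of $L$, with the following property. If $\eps\geq\eps_1$ and the shortened set misses a band $\{\mathbf i:i_j\in I\}$, where $I$ consists of $N_1$ consecutive residues, then density evolution does not decode.

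In particular, for $\eps\geq\eps_1$, a bounded region or one coordinate slab of bounded thickness fails on all large tori, and successful decoding requires at least $\lfloor L/N_1\rfloor$ shortened positions.
\end{theorem}

For these weights, the same degrees and the same width $w\geq w_0$ give a threshold strictly below $\pot$ in one dimension and equal to $\pot$ in two, as $L\to\infty$. Also, for $d=2$, the size of $S_\times$ has the optimal order in $L$. We have not proved that $\beta=0$ is non-exceptional, although the computations cited above suggest it. Theorems~\ref{thm:regular} and~\ref{thm:mn} have no exceptional weights.

\subsection{Outline of the proof}
We set the channel parameter equal to the potential threshold. The decoded state and the largest homogeneous fixed point then have equal potential. Steps 1--4 are common to both code families.

\medskip\noindent\textbf{1. Fronts for smoothed kernels.}
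Project the offsets onto $(1,\sqrt2-1)$ and smooth their law on a scale $h>0$. The resulting recursion has a unique smooth stationary front, which depends continuously on $h$ (Proposition~\ref{prop:front}). Its derivatives could a priori blow up as $h\to0$.

\medskip\noindent\textbf{2. An estimate independent of the smoothing.}
The linearized recursion has a nonnegative quadratic form. Its value on the fourth derivative of the front is bounded by the first three derivatives (Lemma~\ref{lem:energy}). Since $\sqrt2$ is badly approximable by rationals, the form controls its argument with the loss of just one derivative, and the loss comes with a factor $1/w$ (Lemma~\ref{lem:divisor}).

\medskip\noindent\textbf{3. A continuous front on the lattice.}
For large $w$ these estimates bound three derivatives uniformly in $h$ (Proposition~\ref{prop:uniform}). The limit $h\to0$ is a continuous front. Its translates form a continuous ordered family of exact fixed points on $\Z^2$.

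\medskip\noindent\textbf{4. Decoding from a corner.}
Slide this family toward an undecoded profile of finite support. A first contact would contradict strong comparison, so there is no such profile (Section~\ref{sec:corner}).

\medskip\noindent\textbf{5. Pinning along an axis.}
If a one-dimensional chain has no gap, it too has an ordered family of fronts. If this happened for infinitely many $\beta$, analytic continuation would carry the family to the uncoupled limit, where it cannot exist (Section~\ref{sec:pin}).

\subsection{Relation to previous work}
Multidimensional coupling and slab shortening come from~\cite{MD2013}. The closest work is~\cite{Kasai}, from which we take the ensembles, the endpoint-potential identity, the positivity of MN fixed-point potentials, and the rank estimates for finite codes. That paper shortens a bounded region, with a width that depends on the gap to the threshold. We shorten more positions and obtain one width for all gaps; Theorem~\ref{thm:pin} shows that these two advantages cannot in general be combined. Capacity of MN codes at fixed degrees has been extended to other symmetric channels~\cite{KasaiBMS}. We know of no earlier theorem that gives zero gap at a finite width for either family.

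Stationary fronts of scalar recursions with continuum kernels were constructed in~\cite{Waves2015}, which also supplies the two-variable potential of Section~\ref{sec:dissipation}. Our comparison arguments follow the sliding method~\cite{BN1991,Chen1997}.

The dependence of pinning on direction is known for lattice reaction--diffusion equations~\cite{CMV1998,HMP2010}. For those equations, formal asymptotics predict that pinning disappears at irrational slopes~\cite{Dean2015}, and a continuous stationary profile is known to exclude pinning~\cite{CB2003}. Steps 2--3 are of Kolmogorov--Arnold--Moser type and borrow two ideas. Dividing by a positive solution of the linearized equation is due to Kozlov and Moser~\cite{Kozlov1983,Moser1988}. Replacing Newton iteration by a Sobolev estimate at badly approximable frequencies follows Herman~\cite{Herman1986}. We use no theorem from these works. Our profiles are vector-valued, live on the whole line, and have degenerate linearizations at their ends, so we prove the estimates directly.

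\section{Preliminaries and a common sufficient condition}
This section states the hypotheses for Steps 1--4 and their consequence. Inequalities between message vectors are componentwise, and $x<x'$ means strict inequality in every component. The symbol $|x|$ denotes the vector of absolute values.

\begin{definition}[Shortened density evolution]\label{def:DE}
Let $Q$ be the check update and $f$ the variable update, both acting on $\R^m$. For a compactly supported symmetric probability measure $\mu$ on $\R$ or $\Z^d$, put
\[
 Au(s)=\int u(s+t)\,d\mu(t),\qquad \F u=f\bigl(AQ(Au)\bigr).
\]
For a profile $u$ we always write
\begin{equation}\label{eq:chain}
 z=Au,\qquad v=Q(z),\qquad y=Av.
\end{equation}
Density evolution uses $\mu=P$, with positions reduced modulo $L$. It starts from $b_{\max}=f(1,\ldots,1)$ off the shortened set and from zero on it. Each iteration applies $\F$ and resets the shortened set to zero.
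\end{definition}

For both code families the iterates decrease with time and are nondecreasing in $\eps$.

\begin{definition}[Balanced system]\label{def:balanced}
Let $f(y)=(c_jy_j^{p_j})_{j\leq m}$ with $c_j>0$ and integers $p_j\geq1$. Let $Q$ be a polynomial map with $Q(0)=0$. Suppose that $DQ=\nabla G$ for a positive diagonal matrix $D$, write $Df=\nabla F$, and take $G(0)=F(0)=0$. Put
\[
 T=f\circ Q,\qquad U(x)=Q(x)^{\mathsf T}Dx-G(x)-F(Q(x)).
\]
Let $x_*>0$ be a fixed point of $T$, and put $y_*=Q(x_*)$. The system is \emph{balanced} if:
\begin{enumerate}
\item[(B1)] all entries of $Q'(x)$ are positive for $0\leq x<x_*$;
\item[(B2)] $T'(0)$ and $T'(x_*)$ have spectral radius less than one;
\item[(B3)] $U(x_*)=0$, and $U>0$ at every other nonzero fixed point in $[0,x_*]$.
\end{enumerate}
A \emph{front} for a measure $\mu$ on $\R$ is a nondecreasing solution $u:\R\to[0,x_*]$ of $u=\F u$ with $u(-\infty)=0$ and $u(+\infty)=x_*$.
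\end{definition}

By (B2), we may fix $\alpha>0$ such that zero is the only fixed point in $[0,x_*]$ with $\|x\|_1\leq\alpha$. A front is \emph{normalized} if $\|u(0)\|_1=\alpha$. Put
\begin{equation}\label{eq:lambda}
 \tau=\sqrt2-1,\qquad
 \lambda=\text{the law of }(k_1+\tau k_2)/w\text{ under }P.
\end{equation}

\begin{theorem}[A continuous front and its consequence]\label{thm:transfer}
For a balanced system there is a finite $w_0$ such that, for $d=2$ and every offset law~\eqref{eq:offsets} with $w\geq w_0$:
\begin{enumerate}
\item[(a)] the measure $\lambda$ has a Lipschitz front;
\item[(b)] every finitely supported $x:\Z^2\to[0,x_*]$ with $x\leq\F x$ is zero.
\end{enumerate}
\end{theorem}

The proof occupies Sections~\ref{sec:fronts} and~\ref{sec:lattice}, where the system is assumed to be balanced. We will use the following comparison both on the line and on lattices.

\begin{lemma}[Strong comparison]\label{lem:strong}
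Let $0\leq u\leq\tilde u\leq x_*$, and let $t,t'$ be independent with law $\mu$.
\begin{enumerate}
\item[(a)] If $u<x_*$ everywhere and $\F u(s)$ and $\F\tilde u(s)$ agree in some component, then $u(s+t+t')=\tilde u(s+t+t')$ almost surely.
\item[(b)] If $\F u(s)\not<x_*$, then $u(s+t+t')\not<x_*$ almost surely.
\item[(c)] Every front for a measure $\mu\neq\delta_0$ satisfies $0<u<x_*$.
\end{enumerate}
\end{lemma}
\begin{proof}
By (B1), if $0\leq x\leq x'\leq x_*$, $x<x_*$ and $x\neq x'$, then $Q(x)<Q(x')$. Each $f_j$ is strictly increasing. Equality in component $j$ in (a) therefore gives $Q_j(Au(s+t))=Q_j(A\tilde u(s+t))$ almost surely. Hence $Au(s+t)=A\tilde u(s+t)$, which proves (a). In (b) the same reasoning shows that some component of $Au(s+t)$ is maximal, and then that component of $u(s+t+t')$ is maximal.

For (c), choose $\delta>0$ with $\Pr(t+t'\geq\delta)>0$. If a component of $u(s)$ vanishes, comparison with the zero profile gives $u(s+\delta)=0$. If $u(s)\not<x_*$, then (b) gives $u(s-\delta)\not<x_*$. Iterating either implication contradicts the endpoints of $u$.
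\end{proof}

\section{Stationary fronts for diffuse kernels}\label{sec:fronts}
This section is Step 1. We call $\mu$ \emph{diffuse} if it has an even density that is supported in $[-2,2]$, has finite total variation $\TV(\mu)$, and is bounded below by a positive constant near zero.

\subsection{Endpoints and tails}
The first lemma is~\cite[Lemma 3.1]{Kasai}. We recall its proof because we also need it for atomic measures.

\begin{lemma}[Endpoint-potential identity]\label{lem:identity}
Let $u:\R\to[0,x_*]$ be nondecreasing with endpoints $u_\pm$. Suppose $Au$ is Lipschitz, which holds if $\mu$ is diffuse or $u$ is Lipschitz. Then
\begin{equation}\label{eq:identity}
 U(u_+)-U(u_-)=\int_\R y'^{\mathsf T}D\,[u-f(y)]\,ds.
\end{equation}
If in addition $u=\F u$, $\|u_-\|_1\leq\alpha$ and $u_+\neq0$, then $u$ is a front.
\end{lemma}
\begin{proof}
The function $v^{\mathsf T}Dz-G(z)-F(y)$ has limits $U(u_\pm)$ and derivative $v'^{\mathsf T}DAu-y'^{\mathsf T}Df(y)$. Since $v'$ is integrable and $\mu$ is symmetric, $A$ can be moved onto $v'$ in the integral. This gives~\eqref{eq:identity}. If $u=\F u$, both endpoints are fixed points of $T$. Thus $u_-=0$, $U(u_+)=0$, and (B3) gives $u_+=x_*$.
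\end{proof}

In terms of $y$, the stationary equation is $y=\mathcal Gy$, where $\mathcal Gy=AQ(Af(y))$. The derivative of $\mathcal G$ at $y$ is
\begin{equation}\label{eq:K}
 K=AbAa,\qquad a=f'(y),\qquad b=Q'(Af(y)).
\end{equation}
The nonnegative matrices $Q'(0)f'(0)$ and $Q'(x_*)f'(y_*)$ have the spectra of $T'(0)$ and $T'(x_*)$. Add a small positive constant to their entries to obtain matrices $\Lambda_-$ and $\Lambda_+$ of spectral radius less than one. By continuity there is $\delta>0$, valid for all diffuse kernels, such that
\begin{equation}\label{eq:tailK}
 |K\eta|(s)\leq\Lambda_+A^2|\eta|(s)
 \quad\text{if $y$ is within $\delta$ of $y_*$ on $[s-4,s+4]$}.
\end{equation}
The same holds with $\Lambda_-$ and $0$ in place of $\Lambda_+$ and $y_*$.

\begin{lemma}[Tail estimate]\label{lem:tail}
Let $\mu$ be diffuse and let $X$ be $L^2$ or $L^\infty$. If $0\leq\psi\in X(\R)$ and $\psi\leq\Lambda_+A^2\psi+\rho$ on $(R,\infty)$, then
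\[
 \|\psi\|_{X(R,\infty)}\leq C_0\bigl(\|\psi\|_{X(R-4,R)}+\|\rho\|_{X(R,\infty)}\bigr),
\]
where $C_0$ does not depend on $\mu$ or $R$. The reflected statement holds with $\Lambda_-$.
\end{lemma}
\begin{proof}
Let $n,n_0,n_\rho$ be the vectors of componentwise norms of $\psi$ on $(R,\infty)$, of $\psi$ on $(R-4,R)$, and of $\rho$ on $(R,\infty)$. Then $n\leq\Lambda_+(n+n_0)+n_\rho$. Multiply by the nonnegative matrix $(I-\Lambda_+)^{-1}$.
\end{proof}

\subsection{Existence, uniqueness, and continuity}

\begin{proposition}[Fronts for diffuse kernels]\label{prop:front}
\leavevmode
\begin{enumerate}
\item[(a)] Every diffuse $\mu$ has exactly one normalized front $u_\mu$. Write $y_\mu$ for the corresponding profile in~\eqref{eq:chain}.
\item[(b)] This front is smooth and $y_\mu'>0$. For each $k$, the Sobolev norm $\|y_\mu'\|_{H^k(\R)}$ is bounded in terms of $k$ and an upper bound for $\TV(\mu)$.
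\item[(c)] If diffuse kernels $\mu_n$ converge weakly to a diffuse $\mu$, then $u_{\mu_n}\to u_\mu$ and $y_{\mu_n}\to y_\mu$ uniformly.
\end{enumerate}
\end{proposition}
\begin{proof}
\emph{Existence.} Start from $x_*\mathbf1_{[-R,\infty)}$ and iterate $\F$ on $[-R,R]$, holding the values $0$ to the left and $x_*$ to the right. The iterates decrease to a nondecreasing profile that solves the equation on $[-R,R]$. Translate it so that its $\ell^1$ norm crosses $\alpha$ at the origin, and let $R\to\infty$ along a subsequence given by Helly's theorem. The limit $u$ solves $u=\F u$ on an interval $(\sigma_-,\sigma_+)$ of infinite length. It equals $0$ to the left of this interval and $x_*$ to the right. Moreover $u_-=0$, and $u_+$ is a nonzero fixed point, so $U(u_+)\geq0$.

If $\sigma_-$ is finite, \eqref{eq:identity} gives $U(u_+)=-F(y(\sigma_-))$. Hence $y=0$ on $(-\infty,\sigma_-]$. If $\sigma_+$ is finite, it gives
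\[
 0=\sum_jD_{jj}\int_{y_j(\sigma_+)}^{y_{*,j}}\bigl(x_{*,j}-f_j(t)\bigr)\,dt,
\]
and hence $y=y_*$ on $[\sigma_+,\infty)$. In every case $u=\F u$ except possibly at one point. Lemma~\ref{lem:identity} shows that $\F u$ is a front.

\emph{Regularity.} Consider any front. The derivative $y'=\mu*dv$ is bounded in $L^1\cap L^\infty$, since $v$ is bounded and monotone and the density is at most $\TV(\mu)$. If $y'$ is bounded in $H^k\cap W^{k,\infty}$, then so are $u',z',v'$, by the chain rule. The identity $y''=\mu'*v'$, with $\mu'$ a measure of mass $\TV(\mu)$, then gives the bound for $k+1$.

Differentiation gives $y'=AbAay'$. By Lemma~\ref{lem:strong}(c), the diagonal of $a$ and all entries of $b$ are positive. If one component of $y'$ vanishes at a point, then $y'$ vanishes near that point. The zero set of $y'$ is therefore open and closed, so it is empty. In particular, each front has exactly one normalized translate.

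\emph{Uniqueness.} Let $y,\tilde y$ belong to two fronts, and put $\tilde y_t=\tilde y(\cdot+t)$. Given $t_0$, choose $R\geq4$ so that, for all $t\geq t_0$, both $y$ and $\min(y,\tilde y_t)$ are within $\delta$ of $y_*$ on $[R-4,\infty)$ and within $\delta$ of $0$ on $(-\infty,4-R]$. We claim that, for such $t$,
\begin{equation}\label{eq:core}
 y\leq\tilde y_t\text{ on }[-R,R]\quad\Longrightarrow\quad y\leq\tilde y_t\text{ on }\R.
\end{equation}
Indeed, $\psi=y-\min(y,\tilde y_t)$ satisfies $\psi\leq\mathcal Gy-\mathcal G(y-\psi)$ by order preservation. The mean value theorem and~\eqref{eq:tailK} give $\psi\leq\Lambda_\pm A^2\psi$ on the two tails, so Lemma~\ref{lem:tail} gives $\psi=0$.

Since $y(R)<y_*$, \eqref{eq:core} gives $y\leq\tilde y_t$ for large $t$. Since $y>0$, there is a least $t_1$ with $y\leq\tilde y_{t_1}$. If this inequality were strict everywhere, \eqref{eq:core} with $t_0=t_1-1$ would allow a smaller $t$. Hence the profiles touch in some component. By Lemma~\ref{lem:strong}(a), the closed set where they coincide is nonempty and open. Thus $y=\tilde y_{t_1}$.

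\emph{Continuity.} By Helly's theorem, every subsequence of $u_{\mu_n}$ has a further subsequence with a pointwise limit $u$. The distribution functions of $\mu_n$ converge uniformly, because their limit is continuous. So replacing $\mu_n$ by $\mu$ changes the average of a uniformly bounded monotone function by $o(1)$. Dominated convergence now gives $u=\F u$ for the kernel $\mu$. Since $\|u(0)\|_1=\alpha$, Lemma~\ref{lem:identity} and uniqueness give $u=u_\mu$. The profiles are monotone with common endpoints and a continuous limit, so convergence is uniform. The same follows for $y=f^{-1}(u)$.
\end{proof}

\section{From diffuse kernels to the lattice}\label{sec:lattice}
We now carry out Steps 2--4. For $0<h\leq\frac12$, let $\mu_h$ be the law of $\xi_1+\xi_2+\xi_3$, where
\begin{equation}\label{eq:muh}
 \xi_1=k_1/w,\qquad \xi_2=\tau k_2/w,\qquad \xi_3\text{ is uniform on }[-h,h],
\end{equation}
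and the three variables are independent. Since $\tau<\frac12$ and $\lambda$ has an atom at zero, $\mu_h$ is diffuse, with $\TV(\mu_h)\leq1/h$.

\subsection{An energy bound for the fourth derivative}

\begin{lemma}[Energy bound]\label{lem:energy}
Let $\mu$ be diffuse, and suppose its front satisfies $\|y'\|_{H^2}\leq B$. Put $\phi_j=y_j^{(4)}/y_j'$. Then, for every component $j$,
\begin{equation}\label{eq:energy}
 \int_\R b_{jj}(s)\iint u_j'(s+t)u_j'(s+t')\bigl[\phi_j(s+t)-\phi_j(s+t')\bigr]^2d\mu(t)\,d\mu(t')\,ds\leq C(B),
\end{equation}
where $C(B)$ does not depend on $\mu$.
\end{lemma}

The left side involves four derivatives of $y$, while the hypothesis bounds only three. The gain comes from the symmetry of $DQ'$ and $Df'$, that is, from the existence of a potential.

\begin{proof}
Use the inner product $\langle\eta,\zeta\rangle=\int\eta^{\mathsf T}D\zeta$. The operator $A$ and multiplication by $a$, $b$, $a'$ or $b'$ are self-adjoint for it. Put $\eta=y^{(4)}$ and $\zeta=z^{(4)}$. Both are in $L^2$ by Proposition~\ref{prop:front}(b). Define
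\[
 \mathcal E=\langle a\eta,\eta\rangle-\langle Aa\eta,bAa\eta\rangle.
\]

We first show that $\mathcal E$ dominates the left side of~\eqref{eq:energy}. With componentwise products, $a\eta=u'\phi$. Also $y'=AbAu'$, so
\[
 \langle a\eta,\eta\rangle=\langle u'\phi^2,y'\rangle=\langle A(u'\phi^2),bAu'\rangle.
\]
Symmetry of $Db$ now gives
\begin{equation}\label{eq:dirichlet}
 \mathcal E=\frac12\sum_{j,l}\int(Db)_{jl}(s)\iint u_j'(s+t)u_l'(s+t')
 \bigl[\phi_j(s+t)-\phi_l(s+t')\bigr]^2d\mu(t)\,d\mu(t')\,ds.
\end{equation}
Every term is nonnegative. It remains to bound $\mathcal E$ from above.

The hypothesis bounds $y',y'',z',z''$ in $L^2\cap L^\infty$ and $y''',z'''$ in $L^2$. The chain rule gives $u^{(4)}=a\eta+\rho_1$, where
\[
 \rho_1=4a'y'''+\tilde\rho_1,\qquad
 \tilde\rho_1=3f''[y'',y'']+6f'''[y',y',y'']+f^{(4)}[y',y',y',y'].
\]
Likewise $v^{(4)}=b\zeta+\rho_2$ and $\rho_2=4b'z'''+\tilde\rho_2$, with $Q,z$ in place of $f,y$. The norms $\|\rho_i\|_{L^2}$, $\|\tilde\rho_i\|_{H^1}$, $\|a''\|_\infty$ and $\|b''\|_\infty$ are bounded in terms of $B$. From $Aa\eta=\zeta-A\rho_1$ and $\eta=A(b\zeta+\rho_2)$ we obtain
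\begin{align}
 \mathcal E&=\langle\zeta-A\rho_1,\ bA\rho_1+\rho_2\rangle\notag\\
 &=\langle\eta,\rho_1\rangle+\langle\zeta,\rho_2\rangle
 -\langle A\rho_1,\ bA\rho_1+2\rho_2\rangle.\label{eq:Eexpand}
\end{align}
The last term is bounded in terms of $B$. Integration by parts, using the self-adjointness of $a'$, removes the fourth derivative from the first:
\[
 \langle\eta,\rho_1\rangle=-2\langle y''',a''y'''\rangle-\langle y''',\tilde\rho_1'\rangle.
\]
The term $\langle\zeta,\rho_2\rangle$ is treated in the same way. Thus $\mathcal E$ is bounded in terms of $B$.
\end{proof}

\subsection{Small divisors}
The energy bound says that $\phi_j$ changes little under the shifts in $\mu_h$. Horizontal offsets alone would allow an arbitrary function of period $1/w$. The vertical offsets are incommensurate with this period and restrict that function.

\begin{lemma}[Small-divisor estimate]\label{lem:divisor}
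Let $w\geq6$, let $I$ be a half-open interval of length one, and let $\phi:\R\to\R$ be continuous. Put
\[
 E=\int_{I+[-2,2]}\Var_{t\sim\mu_h}\phi(s+t)\,ds.
\]
Then $\phi=c+\gamma+\Psi'$ on $I$, where $c$ is a constant, $\Psi\in H^1(I)$, and
\begin{equation}\label{eq:divisor}
 \|\gamma\|_{L^2(I)}\leq2\sqrt E,\qquad \|\Psi\|_{L^2(I)}\leq\frac{5\sqrt E}{w}.
\end{equation}
\end{lemma}
\begin{proof}
Condition on two of the variables in~\eqref{eq:muh}. Variance dominates expected conditional variance, and the sum of the two conditioned variables lies in $[-2,2]$. Hence
\begin{equation}\label{eq:twovars}
 \int_I\Var\phi(s+\xi_1)\,ds\leq E,\qquad \int_I\Var\phi(s+\xi_2)\,ds\leq E.
\end{equation}
Let $\bar\phi(s)$ be the average of $\phi$ over the $w$ points of $(s+w^{-1}\Z)\cap I$. This function has period $1/w$. Put $\gamma=\phi-\bar\phi$. For $s\in I$, the variable $s+\xi_1$ visits each of these $w$ points with probability at least $1/(2w+2)$. The first bound in~\eqref{eq:twovars} therefore gives
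\[
 \frac{w}{2w+2}\|\gamma\|_{L^2(I)}^2\leq E,
\]
which implies the first estimate in~\eqref{eq:divisor}.

Let $I_0$ be the interval of length $1/6$ concentric with $I$. Since $1/6<1-2\tau$, we have $s+\xi_2\in I$ for $s\in I_0$. Thus
\[
 \int_{I_0}\Var\bar\phi(s+\xi_2)\,ds\leq2E+2\|\gamma\|_{L^2(I)}^2\leq10E.
\]
The integrand has period $1/w$, and $I_0$ contains at least $w/12$ whole periods. Its integral over $I$ is therefore at most $120E$. Writing $\bar\phi(s)=\sum_nc_ne^{2\pi\mathrm inws}$, Parseval's identity gives
\begin{equation}\label{eq:parseval}
 \sum_{n\neq0}|c_n|^2\Var\bigl(e^{2\pi\mathrm in\tau k_2}\bigr)\leq120E.
\end{equation}

The range of $k_2$ contains $w_2$ disjoint pairs of consecutive integers, and each integer in it has probability at least $1/(2w_2+2)$. Consequently
\[
 \Var\bigl(e^{2\pi\mathrm in\tau k_2}\bigr)
 \geq\frac{w_2}{2w_2+2}\cdot\frac{|e^{2\pi\mathrm in\tau}-1|^2}{2}
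 \geq2\operatorname{dist}(n\sqrt2,\Z)^2\geq\frac1{8n^2}.
\]
For the last step, take $n\geq1$ and let $j$ be the integer nearest to $n\sqrt2$. Then $1\leq|2n^2-j^2|\leq4n|n\sqrt2-j|$. Now~\eqref{eq:parseval} gives $\sum_{n\neq0}|c_n|^2/n^2\leq960E$. Take $c=c_0$ and $\Psi=\sum_{n\neq0}c_ne^{2\pi\mathrm inws}/(2\pi\mathrm inw)$. The second estimate follows from $960/(4\pi^2)<25$.
\end{proof}

\subsection{Removing the smoothing}
By Proposition~\ref{prop:front}(b), there is $B_0$ such that $\|y_\mu'\|_{H^2}\leq B_0$ for every diffuse $\mu$ with $\TV(\mu)\leq2$.

\begin{proposition}[A bound uniform in the smoothing]\label{prop:uniform}
There is a finite $w_0$ such that
\[
 \mathcal N(h):=\|y_{\mu_h}'\|_{H^2}<B_0+1
\]
whenever $w\geq w_0$, $1\leq w_2\leq w$, $\beta\in[0,1]$ and $0<h\leq\frac12$.
\end{proposition}
\begin{proof}
We begin with an observation. Suppose that profiles $y_n$ of fronts converge uniformly to $y$, and that $y_n'$ and $y'$ are bounded in $H^2$. Their second derivatives are uniformly bounded, so $y_n'\to y'$ uniformly. The derivatives are nonnegative with integral $y_*$, so they also converge in $L^2$. Interpolation gives convergence in $H^1$, and in $H^2$ if they are bounded in $H^3$.

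Together with Proposition~\ref{prop:front}(b),(c), this shows that $\mathcal N$ is continuous on $(0,\frac12]$ for each fixed offset law. Also $\mathcal N(\frac12)\leq B_0$. If the proposition is false, the intermediate value theorem therefore gives kernels $\mu^{(n)}$ of the form~\eqref{eq:muh}, with widths $w^{(n)}\to\infty$, whose fronts satisfy
\begin{equation}\label{eq:contrad}
 \|y_n'\|_{H^2}=B_0+1.
\end{equation}

\emph{The limiting front.} Along a subsequence, $\mu^{(n)}$ converges weakly to $\mu=\mathrm{Unif}[-1,1]*\nu$, where $\nu$ is symmetric and supported in $[-\tau-\frac12,\tau+\frac12]\subset(-1,1)$. The density of $\mu$ equals $\frac12$ near zero, and $\TV(\mu)\leq1$. So $\mu$ is diffuse, and $y=y_\mu$ satisfies $\|y'\|_{H^2}\leq B_0$. By Proposition~\ref{prop:front}(c) and the observation, $y_n\to y$ uniformly, and $y_n'\to y'$ uniformly and in $H^1$. We will prove that $y_n'''\to y'''$ in $L^2(\R)$, which contradicts~\eqref{eq:contrad}.

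\emph{Convergence on bounded intervals.} Fix an interval $I$ of length one and a component, whose index we suppress. Since $y>0$ and $y'>0$, the functions $y_n'$ and $u_n'$ are bounded below by a positive constant on $I+[-4,4]$ for large $n$. On $I+[-2,2]$, the vectors $z_n\leq u_n(\cdot+2)$ stay in a compact subset of $\{0\leq x<x_*\}$. So the diagonal entries of $Q'(z_n)$ are bounded below there too, by (B1). Lemma~\ref{lem:energy} now shows that the quantity $E$ of Lemma~\ref{lem:divisor} is bounded for $\phi_n=y_n^{(4)}/y_n'$. Thus, on $I$,
\[
 y_n^{(4)}=y_n'\,(c_n+\gamma_n+\Psi_n'),\qquad
 \|\gamma_n\|_{L^2(I)}=O(1),\qquad \|\Psi_n\|_{L^2(I)}\to0.
\]
Take a smooth $\chi$ supported in the interior of $I$ with $\int\chi=1$. Then
\[
 c_n=-\int(\chi/y_n')'\,y_n'''-\int\chi\gamma_n+\int\chi'\Psi_n=O(1).
\]
It follows that
\[
 (y_n'''-y_n'\Psi_n)'=y_n'(c_n+\gamma_n)-y_n''\Psi_n
\]
is bounded in $L^2(I)$. Hence $y_n'''-y_n'\Psi_n$ is bounded in $H^1(I)$ and precompact in $L^2(I)$. Since $y_n'\Psi_n\to0$ in $L^2(I)$ and $y_n'''\to y'''$ as distributions, we get $y_n'''\to y'''$ in $L^2(I)$.

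\emph{The tails.} Let $A_n$ and $K_n$ be the operators of the $n$th front. Differentiating $y_n=\mathcal Gy_n$ three times gives $y_n'''=K_ny_n'''+\rho_n$. Each term of $\rho_n$ is an average of a product containing $y_n'$ or $z_n'$, and its other factors are uniformly bounded. Since $z_n'=A_n(f'(y_n)y_n')$, each component of $|\rho_n|$ is at most $C\sum_jA_n^2y_{n,j}'$. For large $R$ and $n$, \eqref{eq:tailK} and Lemma~\ref{lem:tail} apply to $\psi=|y_n'''|$. Using the convergence already proved, we obtain
\[
 \limsup_n\|y_n'''\|_{L^2(R,\infty)}
 \leq C'\bigl(\|y'''\|_{L^2(R-4,R)}+\|y'\|_{L^2(R-4,\infty)}\bigr).
\]
The right side tends to zero as $R\to\infty$. The left tail is handled identically. Therefore $y_n'''\to y'''$ in $L^2(\R)$.
\end{proof}

\subsection{Sliding from a corner}\label{sec:corner}

\begin{proof}[Proof of Theorem~\ref{thm:transfer}]
Fix an offset law with $w\geq w_0$. By Proposition~\ref{prop:uniform}, the normalized fronts $u_{\mu_h}$ have a common Lipschitz constant. Along a sequence $h\to0$ they converge locally uniformly to a nondecreasing Lipschitz solution $u$ of the equation with kernel $\lambda$. Since $\|u(0)\|_1=\alpha$, Lemma~\ref{lem:identity} shows that $u$ is a front. This proves (a).

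For $t\in\R$, define a profile on $\Z^2$ by
\[
 u_t(\mathbf i)=u\bigl(t+(i_1+\tau i_2)/w\bigr).
\]
It is a fixed point of the lattice update, and it is continuous and nondecreasing in $t$. By Lemma~\ref{lem:strong}(c), $u_t>0$.

Let $x$ be as in (b), and put $\mathbf e=(1,0)$. If $x(\mathbf i)\not<x_*$, Lemma~\ref{lem:strong}(b) gives $x(\mathbf i+\mathbf e)\not<x_*$. Iteration contradicts finite support, so $x<x_*$ everywhere. Hence $x\leq u_t$ for large $t$.

Suppose $x\neq0$. Then there is a least $t$ with $x\leq u_t$. By continuity and finite support, $x$ and $u_t$ agree in some component at some $\mathbf i$. Since $x\leq\F x\leq\F u_t=u_t$, Lemma~\ref{lem:strong}(a) gives $x(\mathbf i+\mathbf e)=u_t(\mathbf i+\mathbf e)$. Repeating this reaches a position where $x=0<u_t$, a contradiction.
\end{proof}

\begin{proposition}[Decoding of the torus]\label{prop:torus}
Suppose the code recursion at parameter $\eps_*$ is balanced and $T^n(b_{\max})\to x_*$. Then density evolution with $S_\times$ shortened decodes for all $\eps\leq\eps_*$, $d\geq2$, $w\geq w_0$ and $L>2w$.
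\end{proposition}
\begin{proof}
By monotonicity it suffices to take $\eps=\eps_*$. The iterates do not depend on $i_3,\ldots,i_d$, so we may take $d=2$. They decrease to a limit that is at most $x_*$. Restrict this limit to the square $\{2w,\ldots,L-1\}^2$ and extend it by zero to $\Z^2$. One update has range at most $2w$ in each coordinate, and the square is surrounded on the torus by a shortened frame of that thickness. The extended profile $x$ thus satisfies $x=\F x$ on the square and $x\leq\F x$ elsewhere. Theorem~\ref{thm:transfer}(b) gives $x=0$.
\end{proof}

\section{Regular LDPC codes}\label{sec:regular}
We verify that regular codes are balanced at their potential threshold, and then prove the two converse statements. Put $p=d_v-1$ and $q=d_c-1$. The recursion is scalar, with
\[
 Q(x)=1-(1-x)^q,\qquad f(y)=\eps y^p,\qquad D=1,\qquad b_{\max}=\eps.
\]
Its potential threshold~\cite{Maxwell2014} is
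\begin{equation}\label{eq:pot}
 \pot=\sup\{\eps\in[0,1]:U(x;\eps)\geq0\text{ for all }x\in[0,1]\}.
\end{equation}

\begin{lemma}[Fixed points at the threshold]\label{lem:regular}
At $\eps=\pot$, the map $T$ has exactly three fixed points $0<\xu<x_*$ in $[0,1]$. They satisfy $x_*<\pot$ and $T'(\xu)>1$, and the system is balanced.
\end{lemma}
\begin{proof}
We have $U'(x)=Q'(x)(x-T(x))$ and $U(1;\eps)=1/d_c-\eps/d_v$, so $\pot<1$. Since $T(x)\leq(qx)^p$, the potential is positive on an interval $(0,x_0]$ independent of $\eps$. By compactness and maximality of $\pot$, the nonnegative function $U(\cdot;\pot)$ has a zero $x_*>0$. It is strictly increasing on $[\pot,1]$, so $x_*<1$. Thus $x_*$ is a fixed point, and $x_*=\pot Q(x_*)^p<\pot$. A maximizer $\xu$ of $U$ on $[0,x_*]$ is another fixed point, with $U(\xu)>0$.

Positive fixed points solve $x/Q(x)^p=\pot$. The derivative of $\log(x/Q^p)$ with respect to $\log x$ is $1-pxQ'/Q$, and
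\[
 \frac{xQ'(x)}{Q(x)}=\frac{q}{\sum_{j=0}^{q-1}(1-x)^{-j}}
\]
is strictly decreasing. Hence there are no other positive fixed points. At a positive fixed point $T'=pxQ'/Q$, so $T'(\xu)>1>T'(x_*)$. Finally, $T'(0)=0$ and $Q'>0$ on $[0,1)$.
\end{proof}

The sequence $T^n(\pot)$ decreases to the largest fixed point $x_*$. Proposition~\ref{prop:torus} therefore proves Theorem~\ref{thm:regular}(a).

\begin{remark}[The width must depend on the degrees]
Fix an offset law with smallest positive weight $P_{\min}$, and fix $\eps>0$. Let $x$ equal $\eps/2$ at one position and zero elsewhere. For degrees $(k,2k)$, the updated value at that position is at least $\eps Q(P_{\min}\eps/2)^{k-1}$, which tends to $\eps$ as $k\to\infty$. So for large $k$ no unshortened position is decoded, although $\pot(k,2k)\to\frac12$~\cite{KRU2011}.
\end{remark}

\subsection{The coupled potential}\label{sec:dissipation}
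Define
\[
 \tilde F_\eps(x)=\int_0^x(t/\eps)^{1/p}\,dt,\qquad
 \tilde G(y)=\int_0^yQ^{-1}(t)\,dt,\qquad
 e(\eps)=\tilde F_\eps(x_*)+\tilde G(y_*)-x_*y_*.
\]
The function $e$ is smooth and strictly decreasing. The equality case of Young's inequality gives $e(\pot)=U(x_*;\pot)=0$.

\begin{lemma}[Dissipation]\label{lem:dissipation}
Let $d\in\{1,2\}$, let $\Omega\subset\Z^d$ be a cube of side $N$, and let $x_*\leq\eps\leq1$. Put $u^0=x_*\mathbf1_\Omega$ and $u^{n+1}=\mathbf1_\Omega\F u^n$. If density evolution decodes when the complement of $\Omega$ is shortened, then $u^n\to0$ and
\begin{equation}\label{eq:dissipation}
 \frac1{2p}\sum_{n,\mathbf i}\bigl(u^n(\mathbf i)-u^{n+1}(\mathbf i)\bigr)^2\leq N^de(\eps)+O(N^{d-1}),
\end{equation}
with an implied constant independent of $N$ and $\eps$.
\end{lemma}
\begin{proof}
The profiles $u^n$ lie below the density-evolution iterates, so they tend to zero. Consider the spatial version of the potential in~\cite{Waves2015},
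\[
 \Phi(u,v)=\sum_{\mathbf i}\bigl[\tilde F_\eps(u)+\tilde G(v)-u\,Av\bigr](\mathbf i).
\]
The profile $v^n=Q(Au^n)$ minimizes $\Phi(u^n,\cdot)$. The profile $u^{n+1}$ minimizes $\Phi(\cdot,v^n)$ among profiles supported in $\Omega$. Since $\tilde F_\eps''\geq1/p$ on $(0,\eps]$, the latter step lowers $\Phi$ by at least $\frac1{2p}\sum_{\mathbf i}(u^n-u^{n+1})^2$. The initial value of $\Phi$ is the right side of~\eqref{eq:dissipation}, and its limit is zero.
\end{proof}

For $d=2$, $\eps>\pot$ and large $N$, the right side of~\eqref{eq:dissipation} is negative. So a large terminated square does not decode. The reduction in Proposition~\ref{prop:torus} then gives Theorem~\ref{thm:regular}(b).

\subsection{Pinning along a coordinate direction}\label{sec:pin}
This is Step 5. Fix $w\geq1$ and work on $\Z$. Let $A_\beta$ be the average with weights $P_{w,\beta}$, which are positive for every $\beta>-1$. Let $\F_\beta$ be the corresponding update at $\eps=\pot$. Define
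\[
 \mathcal Z=\{(\beta,u):\beta>-1,\ u:\Z\to[0,x_*]\text{ nondecreasing},\ u=\F_\beta u,\ 0<u(0)<\xu\},
\]
with the topology of $\R\times\ell^\infty$. Put $\Pi=(-1,\infty)\times(0,\xu)$ and $\operatorname{pr}(\beta,u)=(\beta,u(0))$.

\begin{lemma}[Lattice fronts]\label{lem:proper}
If $(\beta,u)\in\mathcal Z$, then $u$ is strictly increasing, with limits $0$ and $x_*$. The map $\operatorname{pr}:\mathcal Z\to\Pi$ is proper.
\end{lemma}
\begin{proof}
The limits are fixed points, so the left one is $0$. Suppose the right one is $\xu$. By Lemma~\ref{lem:strong}(a), $\psi=\xu-u$ is positive. Since $T'(\xu)>1$, there is $c>0$ with $\psi\geq(1+c)A_\beta^2\psi$ on a right half-line. By Schur's test, the restriction of $A_\beta^2$ to any finite interval in that half-line has $\ell^2$ norm at most $1/(1+c)$. But the Rayleigh quotient of the constant vector tends to one as the interval grows. Hence the right limit is $x_*$. Lemma~\ref{lem:strong}(b) gives $u<x_*$, and Lemma~\ref{lem:strong}(a), applied to $u$ and its shift, gives strict monotonicity.

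If $\operatorname{pr}(\beta_n,u_n)$ converges in $\Pi$, a subsequence converges pointwise to an element of $\mathcal Z$. All the profiles are monotone with the same limits, so convergence is uniform.
\end{proof}

At a point $(\beta,u)\in\mathcal Z$, let $\mathsf K$ be the derivative of $\F_\beta$ on $\ell^\infty$. Its entries are positive for $|i-j|\leq2w$ and zero otherwise. Its row sums tend to $T'(0)$ and $T'(x_*)$ at the two ends. Thus there are $\theta<1$ and a finite interval $J\ni0$ such that the row sums outside $J$ are at most $\theta$, both for $\mathsf K$ and for all nonnegative matrices close to it in operator norm.

Call $(\beta,u)$ \emph{neutral} if $\mathsf K$ fixes a nonzero bounded vector $\psi\geq0$. This property passes to limits. Indeed, suppose nonnegative matrices $\mathsf K_n\to\mathsf K$ with the same band fix vectors $\psi_n\geq0$ of supremum one. Then $\psi_n\leq\theta$ outside $J$ for large $n$, so the supremum is attained in $J$. A pointwise subsequential limit is a nonzero fixed vector of $\mathsf K$.

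\begin{lemma}[Local parametrization]\label{lem:local}
Let $(\beta,u)$ be neutral. For $(\beta',t)$ in an open rectangle $O$ around $\operatorname{pr}(\beta,u)$, the equations
\begin{equation}\label{eq:constrained}
 W(0)=t,\qquad W(i)=\F_{\beta'}W(i)\quad(i\neq0)
\end{equation}
have a unique solution $W_{\beta',t}$ in a small ball around $u$. It is real-analytic in $(\beta',t)$, takes values in $[0,x_*]$, and satisfies $\partial_tW\geq0$. The residual $\Theta(\beta',t)=\F_{\beta'}W_{\beta',t}(0)-t$ is not identically zero on $O$.
\end{lemma}
\begin{proof}
Let $\mathsf K_0$ be $\mathsf K$ with row zero replaced by zeros, and let $\psi$ be the fixed vector. Irreducibility gives $\psi>0$. Since $(I-\mathsf K_0)\psi=\psi(0)\delta_0$, the bounded vector $\chi_n=\sum_{j<n}\mathsf K_0^j\psi$ satisfies
\[
 (I-\mathsf K_0)\chi_n=\psi(0)\sum_{j<n}\mathsf K_0^j\delta_0\geq0.
\]
For large $n$ the right side is positive on $J$. Hence $\chi=1+C\chi_n$ satisfies $(I-\mathsf K_0)\chi\geq1-\theta$ for large $C$. It follows that $\mathsf K_0$ is a contraction in the norm $\sup|\cdot|/\chi$, which is equivalent to the supremum norm.

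The analytic map that applies $\F_{\beta'}$ and then writes $t$ at position zero is therefore a contraction of a small ball around $u$, for $(\beta',t)$ in a small rectangle $O\subset\Pi$. Its fixed point $W$ is analytic in the parameters. It is the limit of the iterates starting at $u$, so it takes values in $[0,x_*]$. The derivative $\partial_tW$ is a Neumann series of nonnegative matrices applied to $\delta_0$, so it is nonnegative.

Call a neutral point \emph{flat} if its residual vanishes identically. It remains to show that there are no flat points.

Suppose $(\beta,u)$ is flat. Then $W=\F_{\beta'}W$ everywhere. For parameters close enough to $\operatorname{pr}(\beta,u)$, we claim that $W$ is nondecreasing. The vector $\psi_1=W-\min(W,W(\cdot+1))$ vanishes on $J$, because $u$ is strictly increasing. Both $W$ and $W-\psi_1$ are uniformly close to $u$, so outside $J$
\[
 \psi_1\leq\F_{\beta'}W-\F_{\beta'}(W-\psi_1)\leq\theta\|\psi_1\|_\infty.
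\]
Thus $\psi_1=0$ and $(\beta',W)\in\mathcal Z$. This point is neutral, with fixed vector $\partial_tW$, and it is flat by local uniqueness. So the projection of the flat points is open in $\Pi$.

A limit in $\mathcal Z$ of flat points is neutral. By local uniqueness its residual vanishes on a nonempty open subset of its rectangle, and hence identically. The flat points therefore form a closed set, and their projection is closed by Lemma~\ref{lem:proper}.

If a flat point existed, the projection would be all of $\Pi$. Fix $t\in(0,\xu)$ and let $\beta\to\infty$. Since $A_\beta\to I$ in operator norm, the equation $t=\F_\beta u(0)$ would give $t=T(t)$, which is false.
\end{proof}

Call $\beta\in[0,1]$ \emph{exceptional} if every finite chain in $\Z$, with its complement shortened, decodes at every $\eps<\pot$.

\begin{lemma}[Zero gap gives a family of fronts]\label{lem:family}
If $\beta$ is exceptional, there are neutral points $(\beta,u^t)\in\mathcal Z$, indexed by rational $t\in(0,\xu)$, such that $u^t(0)=t$ and $u^{t'}\to u^t$ uniformly as $t'\downarrow t$.
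\end{lemma}
\begin{proof}
Apply Lemma~\ref{lem:dissipation} with $\Omega=\{-N,\ldots,N\}$ and $\eps=\pot-1/N$, for large $N$. Since $e(\eps)=O(1/N)$, the sum in~\eqref{eq:dissipation} is bounded independently of $N$. The profiles $u^n$ decrease to zero. They are even and nondecreasing on $i\leq0$, since a uniform window preserves this property and $A_\beta$ is a convex combination of that window and the identity.

The interval $[-N,0]$ contains at least $\sqrt N$ disjoint windows of radius $\lfloor\sqrt N/4\rfloor$. In one of them, with center $i_N$, every change $u^n(i)-u^{n+1}(i)$ is $O(N^{-1/4})$, uniformly in $n$ and $i$. Let $n(t)$ be the first time at which $u^n(i_N)\leq t$. Along a diagonal subsequence in $N$, the profiles $u^{n(t)}(i_N+\cdot)$ converge pointwise for all rational $t\in(0,\xu)$. Their limits $u^t$ are nondecreasing fixed points of $\F_\beta$. They satisfy $u^t(0)=t$ and are ordered in $t$.

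As $t'\downarrow t$, the profiles $u^{t'}$ decrease to a fixed point that lies above $u^t$ and agrees with it at zero. Lemma~\ref{lem:strong}(a) identifies it with $u^t$, and Lemma~\ref{lem:proper} makes the convergence uniform. The nonzero vector $u^{t'}-u^t\geq0$ is fixed by the derivative of $\F_\beta$ averaged along the segment between the two profiles. These matrices converge to $\mathsf K$ at $u^t$, so $(\beta,u^t)$ is neutral.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:pin}]
Suppose that distinct exceptional weights $\beta_n$ converge to $\beta\in[0,1]$. Fix a rational $t_0\in(0,\xu)$. By Lemmas~\ref{lem:proper} and~\ref{lem:family}, a subsequence of $(\beta_n,u_n^{t_0})$ converges to a neutral point $(\beta,u)$. Let $\Theta$ be its residual. For each large $n$, we have $\Theta(\beta_n,t)=0$ for all rational $t>t_0$ close enough to $t_0$. Analyticity in $t$ gives $\Theta(\beta_n,\cdot)\equiv0$, and analyticity in $\beta$ then gives $\Theta\equiv0$. This contradicts Lemma~\ref{lem:local}. So each width has only finitely many exceptional weights.

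Choose $\beta$ non-exceptional for all of $w_1,\ldots,w_d$. By monotonicity in the channel and in the chain length, there are $\eps_1<\pot$ and $N_1$ such that a chain of $N_1$ positions fails at $\eps_1$ for each of these widths. The limit of its density evolution is a nonzero profile $\bar u\leq\eps_1$ with $\bar u\leq\F\bar u$. Place the profile for width $w_j$ on the unshortened band, constant in the other coordinates, and put zero elsewhere. For $\eps\geq\eps_1$, induction shows that every iterate on the torus lies above it. Finally, the torus contains $\lfloor L/N_1\rfloor$ disjoint bands, and a shortened set that decodes must meet each one.
\end{proof}

\section{MacKay--Neal codes}
For MN codes the system is balanced exactly at the capacity boundary. We check this, and then pass to finite codes.

\subsection{Balance at capacity}
In the ensemble of~\cite{MN2011}, punctured variables have degree $\ell$, transmitted variables have degree $g$, and a check has $r$ punctured and $g$ transmitted neighbors. Shortening fixes both variable types. The recursion is
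\begin{gather*}
 Q_1(x)=1-(1-x_1)^{r-1}(1-x_2)^g,\qquad Q_2(x)=1-(1-x_1)^r(1-x_2)^{g-1},\\
 f(y)=(y_1^{\ell-1},\eps y_2^{g-1}),\qquad D=\operatorname{diag}(r,g),\\
 G(x)=rx_1+gx_2+(1-x_1)^r(1-x_2)^g-1.
\end{gather*}
Take $\eps=\eps_*=1-r/\ell$ and $x_*=b_{\max}=(1,\eps_*)$, which is a fixed point. Condition (B1) holds because $r,g\geq2$.

The matrix $T'(0)$ is triangular, with diagonal entries $0$ and $\eps_*\mathbf1_{\{g=2\}}$. The matrix $T'(x_*)$ is zero if $r\geq3$. If $r=2$, its only nonzero entry is
\[
 (\ell-1)(2/\ell)^g\leq4(\ell-1)/\ell^2<1.
\]
This proves (B2).

A fixed point with $x_1=0$ is zero, and one with $x_1=1$ is $x_*$. Substitution gives $U(x_*)=1-r/\ell-\eps_*=0$. For the remaining fixed points we use~\cite[Lemma 6.3]{Kasai}: if $\ell>r\geq2$, $g\geq2$ and $0<\eps<1$, then $U>0$ at every fixed point with $0<x_1<1$. This proves (B3). Proposition~\ref{prop:torus} now gives the density-evolution part of Theorem~\ref{thm:mn}.

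\subsection{Finite codes and transmitted rate}
Fix uniform hypercube coupling with $w\geq w_0$. Use the socket ensemble of~\cite[Definition 2.1 and Section 6.1]{Kasai}, with $M$ transmitted variables per position. Let $\sigma\leq4w/L$ be the shortened fraction of positions and $n_T$ the transmitted length. We use two facts from~\cite[Section 6.5]{Kasai}, both valid for any shortened set.

First, for fixed $L,w$ and a fixed number $t$ of iterations, the ensemble-average posterior erasure probability of each variable type differs from its density-evolution value by $O(1/M)$~\cite[Lemma 6.4]{Kasai}. Second, let $n_TX_t$ be the number of punctured variables left unrecovered after $t$ iterations when all transmitted variables are revealed. This number bounds the nullity of the punctured columns~\cite[Lemma 6.5]{Kasai}, so the transmitted rate satisfies
\begin{equation}\label{eq:rate}
 R\geq\frac r\ell-\frac{\sigma}{1-\sigma}-X_t.
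\end{equation}

Let $Y_t$ be the average transmitted-bit erasure probability of a graph after $t$ iterations at $\eps_*$. Density evolution decodes at both $0$ and $\eps_*$. For each $L$ we may therefore choose $t$, and then $M$, so that $\mathbb E(X_t+Y_t)\leq1/L$. Select a graph with $X_t+Y_t\leq1/L$. By~\eqref{eq:rate}, its rate is at least $r/\ell-O(1/L)$.

For a uniform codeword, the mutual information with the channel output is at most $n_T(1-\eps_*)$, and the conditional entropy is at most $n_TY_t$. Hence $R\leq r/\ell+1/L$. The bit-erasure probability does not increase when $\eps$ is lowered. This completes the proof of Theorem~\ref{thm:mn}.

\section{Discussion}
One unpinned direction is enough to decode every finite region of the plane, because a front in that direction must eventually touch any undecoded part of it. Growth from a bounded region needs more, since a single pinned coordinate direction stops it. At a fixed large width, a terminated square therefore reaches the potential threshold exactly, while for regular codes with non-exceptional weights a chain or a bounded shortened region does not.

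Several questions remain. The width $w_0$ comes from a compactness argument, and we have no numerical bound for it. Theorem~\ref{thm:pin} leaves finitely many weights undecided and does not cover MN codes. For $d\geq3$ there is a gap between its lower bound of order $L$ and the order $L^{d-1}$ positions of $S_\times$. An extension beyond the BEC would need a replacement for the nonnegative form~\eqref{eq:dirichlet} when the messages are densities.

\end{document}
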